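\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\ceiling}[1]{\lceil #1\rceil}
\newcommand{\sendblock}[1]{\mathtt{sendblock[}#1\mathtt{]}}
\newcommand{\recvblock}[1]{\mathtt{recvblock[}#1\mathtt{]}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}

\title{A Short Proof that Round-optimal Broadcast Schedules\\
  can be Computed in Logarithmic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We give a short, self-contained proof of the main theorem of Tr\"aff
  (2023). Among $p\geq 2$ processors with one-ported, bidirectional
  communication, $n$ blocks can be broadcast in the optimal
  $n-1+\ceiling{\log_2 p}$ rounds on the circulant graph whose skips
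  arise by repeatedly halving $p$, and each processor can compute its
  receive and send schedules in $O(\log p)$ word operations and words
  of space without communication. The graph and the correctness
  conditions are those of Tr\"aff, but the schedules in general
  differ. They are defined by a two-line greedy rule, and correctness
  is one induction with a pigeonhole argument. The first
  $O(\log\log p)$ entries of a schedule are found by evaluating the
  rule naively. A single further lemma yields the remaining entries of
  both schedules.
\end{abstract}

\section{Introduction}

This note is about broadcasting in one-ported message-passing systems.
One of $p$ processors, the root, holds $n$ indivisible blocks that all
the others need. In one round, every processor may send one block and
receive one block, possibly with two different partners. Some block
first leaves the root in the $n$th round or later, and the number of
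its holders at most doubles per round. For $p\geq 2$, a broadcast
therefore takes at least $n-1+\ceiling{\log_2 p}$ rounds.

The bound is attained on hypercubes~\cite{JohnssonHo89} and on complete
networks of any size~\cite{BarNoy00,Jia09,KwonChwa95}. Tr\"aff and
Ripke~\cite{TraffRipke08} attain it on a circulant graph of degree
$\ceiling{\log_2 p}$. Their communication pattern does not depend on
the root, so broadcasts from all roots can share the same rounds. The
difficulty is to tell each processor quickly which blocks to receive
and send. The cost of computing these \emph{schedules} fell from
$O(p\log^2 p)$ in total~\cite{TraffRipke08} to $O(\log^3 p)$ per
processor~\cite{Traff22}, and the main result of Tr\"aff~\cite{Traff23}
is the bound $O(\log p)$. There, and in the extended
version~\cite{Traff24}, the receive schedule is the output of a
backtracking search over sums of skips that deletes skips from a
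linked list as it goes. The send schedule of~\cite{Traff23} comes from
a second algorithm with its own case analysis. One then has to analyze
the search, show that senders hold the blocks it selects, and show that
the two algorithms agree. In~\cite{Traff23}, the arguments for the last
two points (Propositions~2 and~4) are only begun.

We prove the $O(\log p)$ bound for both schedules and all $p\geq 2$,
with the same graph and the same correctness conditions. Our receiver
chooses among the blocks that its sender holds and it lacks, so the
main thing to prove is that there is such a block
(Lemma~\ref{lem:invariant}). The rounding of the skips makes the choice
irregular in the first $\log_2\log_2 p+O(1)$ rounds. We do not analyze
these irregularities, because time exponential in so few rounds is
still $O(\log p)$. In the remaining rounds, a processor sends the
largest block it holds, with at most two exceptions
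(Lemma~\ref{lem:late}). No result from the earlier papers is assumed.

Several ingredients are taken from~\cite{Traff23}: the correctness
conditions and Theorem~\ref{thm:broadcast}, the baseblocks, the use of
an extra index for the newest block, and the idea of settling
exceptional sends by computing the receiver's schedule. Our segments
are the ranges that its send algorithm tracks. Sending the largest
block is the known rule for powers of two~\cite{JohnssonHo89,Traff23}.
A greedy preference for large new blocks, chosen among the baseblocks
of a range of processors, also appears in the earlier
constructions~\cite{TraffRipke08,Traff22}. What we add is
rule~\eqref{eq:rule}, the two lemmas about it, and the division into
early and late rounds.

\section{Algorithms}

Throughout, $p\geq 2$, $q=\ceiling{\log_2 p}$, the root is processor
$0$, and an integer $r$ denotes processor $r\bmod p$. Time and space
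are counted in operations on, and words of, $O(\log p)$ bits. The
\emph{skips} are $s_q=p$ and $s_k=\ceiling{s_{k+1}/2}$ for $0\leq k<q$.
By downward induction,
\begin{equation}
  \label{eq:skips}
  2^{k-1}<s_k\leq 2^k
  \qquad\text{and}\qquad
  2s_k-1\leq s_{k+1}\leq 2s_k .
\end{equation}
In particular $s_0=1$, $s_1=2$, and the skips strictly increase.

\subsection{Broadcast using schedules}
\label{sec:broadcast}

Rounds are grouped into \emph{phases} of $q$ rounds. In round $k$ of
phase $j$, both counted from $0$, processor $r$ sends block
$\sendblock{k}_r+jq$ to $r+s_k$ and receives block $\recvblock{k}_r+jq$
from $r-s_k$. The schedules are \emph{correct} if $\sendblock{k}_0=k$
for $0\leq k<q$ and the four conditions of~\cite{Traff23} hold:
\begin{enumerate}
\item $\recvblock{k}_r=\sendblock{k}_{r-s_k}$.
\item $\sendblock{k}_r=\recvblock{k}_{r+s_k}$.
\item Every non-root $r$ has a \emph{baseblock} $b$, $0\leq b<q$, such
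  that the entries of $\recvblock{}_r$ form the set
  $(\{-q,\ldots,-1\}\setminus\{b-q\})\cup\{b\}$.
\item For every non-root $r$, the entry $\sendblock{k}_r$ equals $b-q$
  or some $\recvblock{i}_r$ with $i<k$.
\end{enumerate}

\begin{theorem}[\cite{Traff23}]
  \label{thm:broadcast}
  Given correct schedules, $n\geq 1$ blocks can be broadcast in $n-1+q$
  rounds, with $O(1)$ index computations per processor and round.
\end{theorem}
\begin{proof}
  Choose $x$, $0\leq x<q$, so that $q$ divides $N=x+n-1$. Number the
  blocks $x,\ldots,N$. Let smaller indices denote empty blocks and
  larger ones copies of block $N$, and run phases $0,\ldots,N/q$. By
  Conditions~3 and~4, a non-root sends a non-negative index only after
  receiving it, in the same phase or the one before. By Condition~3 it
  receives all of $0,\ldots,N-1$, and also $N+b$. Since index $i$
  leaves the root only in overall round $i$, the first $x$ rounds carry
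  only empty blocks. Omitting them leaves $N+q-x=n-1+q$ rounds.
\end{proof}

\subsection{The communication pattern}
\label{sec:pattern}

The skips define nested partitions of the integers into intervals,
which we call \emph{segments}. The first element of a segment is its
\emph{head}. The $q$-segments are the intervals $[ip,(i+1)p)$, and
their heads get \emph{color} $q$. For $k=q-1,\ldots,0$, the
$k$-segments are obtained as follows. A $(k+1)$-segment $[u,v)$ with
more than $s_k$ elements is cut into $[u,u+s_k)$ and $[u+s_k,v)$, and
the new head $u+s_k$ gets color $k$. Any other $(k+1)$-segment is kept
whole. From~\eqref{eq:skips}, again by downward induction, we have:

\begin{observation}
  \label{obs:length}
  A $k$-segment has at most $s_k$ and at least $s_k-(q-k)$ elements.
\end{observation}

So the $0$-segments are singletons, and every integer $r$ gets a color
$b(r)\in\{0,\ldots,q\}$. For a non-root this will be its baseblock. The
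head of a $k$-segment has color at least $k$, and its other elements
have colors less than $k$. We write $m_k(r)$ for the color of the head
of the $k$-segment containing $r$.

\begin{observation}
  \label{obs:before}
  If $b(a)=d$, then $[a-s_d,a)$ is a $d$-segment.
\end{observation}
For $d<q$ it is the left part of the cut that colored $a$, and for
$d=q$ this is the definition.

\begin{observation}
  \label{obs:copy}
  If $s_k<r<s_{k+1}$, then $b(r)=b(r-s_k)$.
\end{observation}
Indeed, $[0,s_k)$ and $[s_k,s_{k+1})$ are $k$-segments in which $r-s_k$
and $r$ have the same positive distance from the head. Passing from
$(j+1)$-segments to $j$-segments replaces a distance $y$ by
$y\bmod s_j$, so the two distances become zero at the same $j$.

\subsection{The receive schedule}
\label{sec:recv}

We describe one phase in terms of colors. A color $c<q$ stands for
block $c$ of the previous phase, and color $q$ stands for the
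processor's baseblock in the current phase. That is, processor $r$
translates colors into schedule entries by
\begin{displaymath}
  \beta_r(c)=c-q \quad\text{for } c<q, \qquad \beta_r(q)=b(r).
\end{displaymath}

Let $K_k(r)$ be the set of colors that $r$ knows before round $k$,
starting from $K_0(r)=\{b(r)\}$. In round $k$, $0\leq k<q$, processor
$r$ receives from $f=r-s_k$ the color
\begin{equation}
  \label{eq:rule}
  R_k(r)=
  \begin{cases}
    \max K_k(f) & \text{if } \max K_k(f)\notin K_k(r)
      \text{ and } b(r)\neq k+1,\\
    \min\bigl(K_k(f)\setminus K_k(r)\bigr) & \text{otherwise,}
  \end{cases}
\end{equation}
and $K_{k+1}(r)=K_k(r)\cup\{R_k(r)\}$. All of this has period $p$ in
$r$. The root follows the rule too, although transfers to it need not
be carried out. Table~\ref{tab:p17} shows an example.

\begin{table}
  \caption{The received colors for $p=17$, where $q=5$ and the skips
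    are $1,2,3,5,9,17$. Bold entries come from the second line
    of~\eqref{eq:rule}.}
  \label{tab:p17}
  \begin{center}
    \begin{tabular}{r*{17}{r}}
      $r$: & 0&1&2&3&4&5&6&7&8&9&10&11&12&13&14&15&16\\
      $b(r)$: & 5&0&1&2&0&3&0&1&2&4&0&1&2&0&3&0&1\\
      \toprule
      $R_0(r)$: & 1&5&\textbf{0}&1&2&0&3&\textbf{0}&1&2&4&\textbf{0}&1&2&0&3&\textbf{0}\\
      $R_1(r)$: & 3&1&5&\textbf{0}&1&2&2&3&\textbf{0}&1&2&4&\textbf{0}&1&2&2&3\\
      $R_2(r)$: & \textbf{0}&3&3&5&5&\textbf{1}&\textbf{1}&2&3&3&3&2&4&4&\textbf{1}&\textbf{1}&2\\
      $R_3(r)$: & 4&4&\textbf{2}&3&3&5&5&5&5&\textbf{0}&\textbf{1}&3&3&3&4&4&4\\
      $R_4(r)$: & \textbf{2}&\textbf{2}&4&4&4&4&4&4&4&5&5&5&5&5&5&5&5\\
      \bottomrule
    \end{tabular}
  \end{center}
\end{table}

\begin{lemma}
  \label{lem:invariant}
  For all $r$ and $0\leq k\leq q$, the set $K_k(r)$ is well defined,
  has $k+1$ elements, and has maximum $m_k(r)$. In particular,
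  $K_k(r)=\{0,\ldots,k\}$ whenever $m_k(r)=k$.
\end{lemma}
\begin{proof}
  The claim holds for $k=0$. Assume it up to some $k<q$. Let $f=r-s_k$,
  let $a$ be the head of the $k$-segment of $r$, and put $d=b(a)\geq k$
  and $u=a-s_d$. Since $a\leq r<a+s_k$, the sender $f$ lies in $[u,a)$,
  which is a $d$-segment by Observation~\ref{obs:before}.

  \emph{Case 1: $d=k$.} Here $u$ is the head both of the $k$-segment of
  $f$ and of the $(k+1)$-segment of $r$. Thus
  $\max K_k(f)=m_{k+1}(r)>k=\max K_k(r)$. As $b(r)\leq k$, processor
  $r$ receives $m_{k+1}(r)$, as required.

  If $d>k$, then $m_{k+1}(r)=d=\max K_k(r)$, and we must show that the
  rule yields a new color less than $d$. Note that
  $f-u=s_d-s_k+(r-a)\geq s_k-1$ by~\eqref{eq:skips}.

  \emph{Case 2: $d>k$ and $f-u\geq s_k$.} The head of the $k$-segment
  of $f$ lies strictly between $u$ and $a$, so $m_k(f)<d$. Hence $f$
  knows $k+1$ colors, all less than $d$, while $r$ knows only $k$
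  colors less than $d$. So $f$ has a new color for $r$, and whichever
  line of the rule applies selects one less than $d$.

  \emph{Case 3: $d>k$ and $f-u=s_k-1$.} This forces $r=a$ and
  $s_d=2s_k-1$, hence $b(r)=d=k+1$ and $k\geq 1$. The second line of
  the rule applies, so it suffices to show that $f$ knows all of
  $0,\ldots,k-1$ and $r$ does not. The segment $[u,r)$ is cut at
  $u+s_k$, and its left part is cut at $u+s_{k-1}$. As $f$ is the last
  element of that left part, $m_{k-1}(f)=k-1$, and so
  $K_{k-1}(f)=\{0,\ldots,k-1\}$. The previous sender $g=r-s_{k-1}$
  satisfies
  \begin{displaymath}
    0\leq g-(u+s_k)=s_k-1-s_{k-1}<s_{k-1},
  \end{displaymath}
  so $\max K_{k-1}(g)=b(u+s_k)=k$. As $b(r)\neq k$, processor $r$
  received color $k$ in round $k-1$ unless it knew it already. Thus two
  of the $k+1$ colors in $K_k(r)$ are $k$ and $k+1$, and one of
  $0,\ldots,k-1$ is missing.
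\end{proof}

\begin{proposition}
  \label{prop:correct}
  The schedules $\recvblock{k}_r=\beta_r(R_k(r))$ and
  $\sendblock{k}_r=\recvblock{k}_{r+s_k}$ are correct. For every
  non-root $f$ they satisfy
  \begin{equation}
    \label{eq:send}
    \sendblock{k}_f=\beta_f(R_k(f+s_k)).
  \end{equation}
\end{proposition}
\begin{proof}
  Conditions~1 and~2 hold by definition, and Condition~3 holds because
  $K_q(r)=\{0,\ldots,q\}$. Let $0\leq r<p$. By
  Lemma~\ref{lem:invariant}, $q\in K_k(r)$ exactly when $r<s_k$, so
  $R_k(r)=q$ exactly when $s_k\leq r<s_{k+1}$. For $r=s_k$ this gives
  $\sendblock{k}_0=b(s_k)=k$. In every other transfer of color $q$,
  sender and receiver have the same baseblock by
  Observation~\ref{obs:copy}, which proves~\eqref{eq:send}. Finally,
  $R_k(f+s_k)$ belongs to
  $K_k(f)=\{b(f),R_0(f),\ldots,R_{k-1}(f)\}$, and applying $\beta_f$
  gives Condition~4.
\end{proof}

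It remains to compute the schedules. For $p=2$ they have constant size,
so let $q\geq 2$. Call round $k$ \emph{early} if $s_k<q$ and
\emph{late} otherwise, and let $t$ be the first late round. Since
$s_0=1$ and the skips strictly increase, $1\leq t<q$. From
$2^{t-2}<s_{t-1}<q$ we get
\begin{equation}
  \label{eq:early}
  2^t<4q .
\end{equation}
For late $k$ we have $s_{k+1}-(q-k-1)\geq 2s_k-q+k>s_k$. By
Observation~\ref{obs:length},
\begin{equation}
  \label{eq:late}
  \text{if $k$ is late, every $(k+1)$-segment has more than $s_k$ elements.}
\end{equation}

The first line of the rule selects $m_k(f)$, which can be read off the
segments. The next lemma deals with the second line.

\begin{lemma}
  \label{lem:late}
  Suppose that the second line of~\eqref{eq:rule} applies to $r$ in a
  late round $k$, and let $f=r-s_k$. Then $R_k(r)$ is the smallest
  color not in $K_k(r)$, and $k\in\{b(f),b(f+1)\}$.
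\end{lemma}
\begin{proof}
  If $b(r)=k+1$, then $K_{k+1}(r)=\{0,\ldots,k+1\}$, which gives the
  first claim. The second holds because the $(k+1)$-segment
  $[r-s_{k+1},r)$ is cut at $r-s_{k+1}+s_k\in\{f,f+1\}$.

  Otherwise the color $c=m_k(f)$ is already in $K_k(r)$. We show that
  $b(f)=k$. Then $K_k(f)=\{0,\ldots,k\}$, and both claims follow.

  Only Case~2 of the proof of Lemma~\ref{lem:invariant} is possible, so
  $k\leq c<d=b(a)$, where $a$ is the head of the $k$-segment of $r$.
  All other elements of this segment have colors less than $k$. Hence
  $c\neq b(r)$, and $r$ received $c$ in some round $j<k$ from
  $g=r-s_j$. For the same reason, $m_{j+1}(r)\geq c$ implies
  $m_{j+1}(r)=d$. Round $j$ added $c$ and not $d$, so also $m_j(r)=d$.
  Thus $a$ is the head of the $j$-segment of $r$, and therefore $g<a$.

  Let $v$ be the head of the $j$-segment of $g$. Then
  \begin{displaymath}
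    b(v)=\max K_j(g)\geq c\geq k
    \qquad\text{and}\qquad
    v\geq r-(2s_j-1)\geq r-s_{j+1}\geq f .
  \end{displaymath}
  Let $[w,a)$ be the $(k+1)$-segment preceding $a$. By~\eqref{eq:late},
  $w<a-s_k\leq f\leq v<a$. The only integer strictly between $w$ and
  $a$ of color at least $k$ is $w+s_k$, of color $k$. So $v=w+s_k$ and
  $c=k$. Now $m_k(f)=k<b(w)$ excludes $f\in[w,v)$. Hence $f=v$ and
  $b(f)=k$.
\end{proof}

Algorithm~\ref{alg:recv} evaluates the definition in the early rounds
and uses Lemma~\ref{lem:late} in the late ones.

\begin{algorithm}
  \caption{The receive schedule for processor $r$, $0\leq r<p$.}
  \label{alg:recv}
  \begin{algorithmic}
    \Function{known}{$y,k$} \Comment Returns $K_k(y)$ as a sorted list
    \If{$k=0$} \Return $\{b(y)\}$
    \EndIf
    \State $A\gets$ \Call{known}{$y,k-1$}
    \State $B\gets$ \Call{known}{$y-s_{k-1},k-1$}
    \State \Return $A\cup\{R_{k-1}(y)\}$
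    \Comment Rule~\eqref{eq:rule} applied to $A$, $B$ and $b(y)$
    \EndFunction
    \Statex
    \Procedure{recvschedule}{$r$}
    \State tabulate $m_k(r)$ and $m_k(r-s_k)$ for late $k$, and $b(y)$
    for $|y-r|\leq 4q$
    \State unmark all colors; mark $b(r)$; $z\gets 0$
    \For{$k=0,\ldots,q-1$} \Comment The marked colors are $K_k(r)$
    \If{$k<t$}
    \State $c\gets$ the element of
    $\textsc{known}(r,k+1)\setminus\textsc{known}(r,k)$
    \ElsIf{$m_k(r-s_k)$ is unmarked and $b(r)\neq k+1$}
    \State $c\gets m_k(r-s_k)$
    \Else
    \State increment $z$ while color $z$ is marked; $c\gets z$
    \EndIf
    \State mark $c$; $\recvblock{k}\gets\beta_r(c)$
    \EndFor
    \EndProcedure
  \end{algorithmic}
\end{algorithm}

\begin{proposition}
  \label{prop:recv}
  Algorithm~\ref{alg:recv} computes the receive schedule of
  Proposition~\ref{prop:correct} in $O(q)$ time and space.
\end{proposition}
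\begin{proof}
  By Lemmas~\ref{lem:invariant} and~\ref{lem:late}, iteration $k$ finds
  $c=R_k(r)$. We bound the time, which also bounds the space.

  \emph{The tables.} Represent a segment by its end points and the
  color of its head, so that a cut takes constant time. Descend from
  level $q$, keeping at each level the segment of $r$ and the segment
  before it. This takes $O(q)$ time and gives all $m_k(r)$. It also
  gives $m_k(r-s_k)$ for late $k$, since by~\eqref{eq:late} the integer
  $r-s_k$ lies in one of the two $(k+1)$-segments kept. Again
  by~\eqref{eq:late}, the $(t+1)$-segments have more than $q$ elements,
  so only $O(1)$ of them meet $[r-4q,r+4q]$. Find these from left to
  right, by one descent each, and cut each down to singletons. This is
  a binary recursion of depth $t+1$, and it gives the colors $b(y)$ in
  $O(2^t)=O(q)$ time.

  \emph{Early rounds.} The time for $\textsc{known}(y,k)$ satisfies
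  $T(k)=2T(k-1)+O(k)$, so $T(k)=O(2^k)$. The sum over $k\leq t$ is
  $O(q)$ by~\eqref{eq:early}. Since $s_0+\cdots+s_{k-1}<2^k$, the call
  reads $b$ only on $(y-2^k,y]$, which is within the table.

  \emph{Late rounds.} Each takes constant time apart from the
  increments of $z$, of which there are at most $q$ in total.
\end{proof}

\subsection{The send schedule}
\label{sec:send}

Read from the sender's side, Lemma~\ref{lem:late} says that processor
$r$ sends color $m_k(r)$ in every late round $k$ other than $b(r)$ and
$b(r+1)$. This gives Algorithm~\ref{alg:send}.

\begin{algorithm}
  \caption{The send schedule for processor $r$, $0<r<p$. The root uses
    $\sendblock{k}=k$.}
  \label{alg:send}
  \begin{algorithmic}
    \Procedure{sendschedule}{$r$}
    \State compute the tables of Algorithm~\ref{alg:recv}
    \For{$k=0,\ldots,q-1$}
    \If{$k<t$}
    \State $c\gets$ the element of
    $\textsc{known}(r+s_k,k+1)\setminus\textsc{known}(r+s_k,k)$
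    \State $\sendblock{k}\gets\beta_r(c)$
    \ElsIf{$k\notin\{b(r),b(r+1)\}$}
    \State $\sendblock{k}\gets\beta_r(m_k(r))$
    \Else
    \State $\sendblock{k}\gets$ entry $k$ of
    \Call{recvschedule}{$(r+s_k)\bmod p$}
    \EndIf
    \EndFor
    \EndProcedure
  \end{algorithmic}
\end{algorithm}

\begin{proposition}
  \label{prop:send}
  Algorithm~\ref{alg:send} computes the send schedule of
  Proposition~\ref{prop:correct} in $O(q)$ time and space.
\end{proposition}
\begin{proof}
  The first two branches are right by~\eqref{eq:send} and
  Lemma~\ref{lem:late}, and the third by definition. The calls to
  \textsc{known} read $b$ within distance $2^t<4q$ of $r$ and cost
  $O(2^t)=O(q)$ together. There are at most two calls to
  \textsc{recvschedule}, and every other late round takes constant
  time.
\end{proof}

Propositions~\ref{prop:correct}--\ref{prop:send} and
Theorem~\ref{thm:broadcast} together prove the main theorem.

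\begin{theorem}
  \label{thm:main}
  For every $p\geq 2$, the circulant graph with skips
  $s_0,\ldots,s_{q-1}$ has receive and send schedules that satisfy the
  four conditions of Section~\ref{sec:broadcast}, and that each
  processor $r$ can compute from $p$ and $r$ alone in $O(\log p)$ time
  and space. For every $n\geq 1$, they broadcast $n$ blocks in the
  optimal $n-1+\ceiling{\log_2 p}$ one-ported, bidirectional rounds,
  with $O(1)$ index computations per processor and round.
\end{theorem}

\paragraph{Remark.}
The send algorithm of~\cite{Traff23} also falls back on receive
schedules, in iterations called violations, and the proof of its
Proposition~3 bounds their number by four. We could not have borrowed
that bound, because it fails for very large $p$. Let $k_1=2$,
$k_{i+1}=k_i+2^{k_i-1}+1$ and $p=2^{k_\ell}+1$, so that $s_k=2^{k-1}+1$
for $k\geq 1$, and take $r=s_{k_\ell}-1$. In the variables of that
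algorithm, iteration $k_\ell$ is a violation of type~(2) and leaves
$r'+1=e=s_{k_\ell}$. Each iteration $k$ with $k_{\ell-1}<k<k_\ell$ is
in the upper part and leaves $r'+1=e=s_k-(k_\ell-k)$. So iteration
$k_{\ell-1}$ starts with $r'+1=e=s_{k_{\ell-1}}$, is again a violation,
and leaves these values unchanged. Repeating this gives $\ell$
violations. For $\ell\geq 5$, these $p$ are far beyond any practical
size.

\section{Summary}

Round-optimal broadcast schedules for the halving circulant graph can
be defined by one greedy rule. They are correct because, before round
$k$, a processor knows $k+1$ colors, the largest being that of the head
of its $k$-segment. They can be computed in $O(\log p)$ time because
there are few early rounds, and because each sender has at most two
exceptional late rounds. Since the correctness conditions are
unchanged, the schedules can also be used in the all-to-all broadcast
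algorithm of~\cite{Traff23}.

We have made no experiments and claim no improvement in constant
factors. The question raised in~\cite{Traff23}, whether each schedule
entry can be found in constant worst-case time, is not settled here.

\end{document}
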